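\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{\bf A short proof of hierarchical null controllability for semilinear
parabolic equations with interior degeneracy and weighted follower costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Stackelberg--Nash null
controllability theorem of Gao, Yang and Zhang. As in their work, the diffusion
degenerates at one point of the leader's region, and the two followers pay large
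penalties with a weight that blows up rapidly at the final time. We treat the
followers as a small source term in a scalar equation. One elementary Carleman
computation and one fixed point argument then give a leader of least norm, with
no geometric condition on the observation domains. The nonlinearity $G$ is
globally Lipschitz with $G(0)=0$. Equilibria are meant in the G\^ateaux sense
when $G\in C^1$, and through the optimality system with Clarke's gradient
otherwise. Two examples show that the printed statement needs these two
clarifications.
\end{abstract}

\noindent{\bf Key Words.} Interior degeneracy, Stackelberg--Nash strategy,
null controllability, Carleman estimate

\noindent{\bf 2020 Mathematics Subject Classification.} 93B05; 93B07; 35K65;
91A65.

\section{Introduction and main results}

Fix $T>0$, put $Q=(0,1)\times(0,T)$, and let $\omega,\omega_1,\omega_2$ be
nonempty open subsets of $(0,1)$. A leader $f\in L^2(\omega\times(0,T))$ and two
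followers $u_i\in L^2(\omega_i\times(0,T))$ act on the equation
\begin{equation}\label{state}
\begin{cases}
y_t-(a(x)y_x)_x+c(x,t)y=G(y)+f\chi_\omega+u_1\chi_{\omega_1}+u_2\chi_{\omega_2}
 &\text{in }Q,\\
y(0,t)=y(1,t)=0&\text{in }(0,T),\\
y(x,0)=y_0(x)&\text{in }(0,1).
\end{cases}
\end{equation}
Here $\chi$ denotes a characteristic function, $c\in L^\infty(Q)$,
$y_0\in L^2(0,1)$, and $G:\mathbb R\to\mathbb R$ is Lipschitz with constant $M$.
The coefficient $a$ degenerates at a point $x_0\in(0,1)$.

\medskip
\noindent{\bf Condition A.} The function $a$ vanishes at $x_0$ and is positive
and $C^1$ on $[0,1]\setminus\{x_0\}$. For some $0<\rho\le K<2$,
\begin{equation}\label{cond}
\rho a\le (x-x_0)a'\le Ka\qquad\text{on }[0,1]\setminus\{x_0\}.
\end{equation}
Either $K<1$ (weak degeneracy), or $K\ge1$ and $a\in W^{1,\infty}(0,1)$ (strong
degeneracy).

\medskip
This is Condition 3 of \cite{GYZ}, with the monotonicity of $a/|x-x_0|^\rho$
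written in differential form. The costs of the three players are
\[
J(f)=\frac12\int_{\omega\times(0,T)}f^2,\qquad
J_i(f,u_1,u_2)=\frac{\alpha_i}2\int_{O_{i,d}\times(0,T)}|y-y_{i,d}|^2
+\frac{\mu_i}2\int_{\omega_i\times(0,T)}\sigma^2u_i^2,
\]
where $\alpha_i,\mu_i>0$, the sets $O_{i,d}\subseteq(0,1)$ are measurable, and
the $y_{i,d}$ are given targets. The weight $\sigma$ is a positive continuous
function on $(0,T)$ with
\begin{equation}\label{sigma}
\sup_{0<t<T}\sigma^{-2}(t)\,e^{N/(T-t)}<\infty\qquad\text{for every }N>0.
\end{equation}
In \cite[(2.3)]{GYZ} it is $\sigma^2=\exp(\kappa/[t(T-t)]^4)$ with $\kappa>0$.
The notation there may also mean this function frozen on $(0,T/2]$. Both choices
satisfy \eqref{sigma}. The cost $J_i$ is finite exactly when $u_i$ belongs to
\[
U_i=\{u\in L^2(\omega_i\times(0,T)):\ \sigma u\in L^2(\omega_i\times(0,T))\}.
\]

\begin{definition}\label{defnash}
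Fix a leader $f$. A pair $(u_1,u_2)$ is a \emph{Nash equilibrium} if each $u_i$
minimizes $J_i$ over $L^2(\omega_i\times(0,T))$ while the other follower is held
fixed. A pair in $U_1\times U_2$ is a \emph{Nash quasi-equilibrium} if, for
$i=1,2$, the G\^ateaux derivative of $J_i$ with respect to $u_i$ exists and
vanishes in every direction $v\in U_i$.
\end{definition}

As in \cite{GYZ}, the work is done on the optimality system. To give that system
a meaning for every Lipschitz $G$, let $G_-(r)$ and $G_+(r)$ be the lower and
upper limits of $(G(r_1)-G(r_2))/(r_1-r_2)$ as $r_1,r_2\to r$. The interval
$\partial G(r)=[G_-(r),G_+(r)]$ is Clarke's gradient \cite{Cl}. It equals
$\{G'(r)\}$ when $G\in C^1$.

\begin{definition}\label{defstat}
A pair $(u_1,u_2)$, with state $y$, is \emph{stationary} for $f$ if there is a
measurable function $\gamma$, with $\gamma\in\partial G(y)$ a.e.\ in $Q$, such that
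\begin{equation}\label{char}
u_i=-\mu_i^{-1}\sigma^{-2}q^i\chi_{\omega_i},\qquad i=1,2,
\end{equation}
where $q^i$ solves
\begin{equation}\label{adj}
\begin{cases}
-q^i_t-(aq^i_x)_x+(c-\gamma)q^i=\alpha_i(y-y_{i,d})\chi_{O_{i,d}}
 \quad\text{in }Q,\\
q^i(0,t)=q^i(1,t)=0,\qquad q^i(x,T)=0.
\end{cases}
\end{equation}
\end{definition}

There are two objectives. Every leader should have an equilibrium, and $J$ should
attain a minimum under the constraint $y(\cdot,T)=0$.

\begin{theorem}\label{main}
Assume that
\begin{enumerate}
\item[(1)] $x_0\in\omega$, and Condition A and \eqref{sigma} hold;
\item[(2)] $G$ is globally Lipschitz and $G(0)=0$;
\item[(3)] $y_{i,d}\in L^2(O_{i,d}\times(0,T))$ for $i=1,2$.
\end{enumerate}
There is $\mu_0>0$, independent of $y_0$ and of the targets, such that the
following hold for all $\mu_1,\mu_2\ge\mu_0$ and all $y_0\in L^2(0,1)$.
\begin{enumerate}
\item[(a)] Every leader has a stationary pair.
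\item[(b)] There is a leader $\bar f$ with a stationary pair whose state
satisfies $y(\cdot,T)=0$, and such that $J(\bar f)\le J(f)$ for every leader $f$
that has such a pair.
\item[(c)] If $G\in C^1$, the stationary pairs are exactly the Nash
quasi-equilibria. If $G\equiv0$, they are exactly the Nash equilibria, and each
leader has only one.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
This is \cite[Theorem 1.1]{GYZ} without the hypotheses $O_{1,d}=O_{2,d}$,
$O_{i,d}\cap\omega\ne\emptyset$, $\omega_i\cap\omega=\emptyset$ and
$G\in L^\infty$. It differs from the printed statement, which asks only that
$G\in W^{1,\infty}(\mathbb R)$, in two further respects.

First, we assume $G(0)=0$. This is used tacitly in \cite[Section 5]{GYZ}, where
$G(y)$ is replaced by $y\int_0^1G'(\tau y)\,d\tau$. Without it the theorem is
false (Example \ref{ex1}).

Second, for $G\notin C^1$ we obtain stationary pairs and do not claim G\^ateaux
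differentiability. The argument in \cite{GYZ} treats $G'(y)$ as well defined and
continuous in $y$, and for $G\in C^1$ part (c) gives exactly the conclusion
stated there. The literal G\^ateaux statement does not hold for all
$G\in W^{1,\infty}(\mathbb R)$, even with $G(0)=0$ (Example \ref{ex2}).
\end{remark}

Hierarchic control goes back to Lions \cite{Li}. Araruna, Fern\'andez-Cara and
Santos \cite{AFS} obtained exact controllability under a Stackelberg--Nash
strategy by proving observability for the adjoint of the whole optimality system.
Boundary degeneracy was treated along these lines in \cite{AAF,DKDZ}, and follower
costs with singular time weights appear in \cite{HP,DKDZ}. The closest work to
ours is that of Gao, Yang and Zhang \cite{GYZ}, which contains the only earlier
proof of this theorem known to us. It starts from the degenerate Carleman estimate
and the Hardy--Poincar\'e inequality of Fragnelli and Mugnai \cite{FM}. From them
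it derives a Carleman estimate for a coupled system, removes one local term, and
changes the weights to reach $t=0$. The equilibrium comes from the Lax--Milgram
theorem and the semilinear case from Schauder's theorem.

Two observations let us avoid these steps. By \eqref{char}, the followers exert a
force $\sigma^{-2}h$, where $h$ is small if the $\mu_i$ are large. By
\eqref{sigma}, the leader of a \emph{scalar} equation can compensate for any such
force, so no coupled observability inequality is needed. Next, \eqref{cond} gives
$(x-x_0)a'>0$. For this reason a primitive of $\pm1/a$ is already a Carleman
weight outside $\omega$. Since $x_0\in\omega$, we may flatten this weight near
$x_0$, and the degeneracy drops out of the computation.

The general methods are borrowed. Carleman conjugation and null control with a
decaying source are those of Fursikov and Imanuvilov \cite{FI}; see also
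\cite{LTT} for the use of such sources in fixed point arguments. Our integrations
by parts parallel \cite[Lemma 3.1]{FM}, with a different weight and splitting. The
characterization \eqref{char} is standard \cite{AFS,GYZ}. Linearizing by $G(y)/y$
and applying Kakutani's theorem follows \cite{FPZ}. We quote no Carleman, Hardy or
controllability result.

Section 2 contains two convergence lemmas. Section 3 characterizes the equilibria
and estimates the followers. Section 4 controls the scalar linear equation, and
Section 5 proves Theorem \ref{main}. The appendix contains the two examples and is
not used in the proof.

\section{Two technical lemmas}

Controls and targets are extended by zero to $Q$, and $\|\cdot\|$ is the norm of
$L^2(Q)$. The constants $C,C_0,C_1$ depend only on $a$, $\omega$, $T$, $\sigma$,
$M$ and $\|c\|_\infty$. In particular, they do not depend on the $\mu_i$.

Let $H=L^2(0,1)$. Let $V=H_a^1(0,1)$ consist of the $z\in H$ with
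$\sqrt a\,z_x\in H$ and $z(0)=z(1)=0$, where $z$ is absolutely continuous on
$[0,1]$ in the weak case, and locally absolutely continuous on
$[0,1]\setminus\{x_0\}$ in the strong case. Its norm is given by
$\|z\|_V^2=\|z\|_H^2+\|\sqrt a\,z_x\|_H^2$. Let $Az=(az_x)_x$ be the self-adjoint
operator defined by $(Az,\zeta)_H=-\int_0^1az_x\zeta_x$ for $\zeta\in V$. Put
\[
B=\{b\in L^2(Q):|b|\le M\},\qquad L_b=\partial_t-A+c-b,\qquad
L_b^*=-\partial_t-A+c-b.
\]

We use the standard variational theory of parabolic equations \cite{DL}; compare
\cite[Theorem 2.1]{FM}. For $b\in B$, $g\in L^2(Q)$ and $z_0\in H$, the problem
$L_bz=g$, $z(0)=z_0$ has a unique solution in
$W=L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];H)$, and
\begin{equation}\label{energy}
\|z\|_W\le C(\|z_0\|_H+\|g\|).
\end{equation}
If $z_0\in V$, then $z\in H^1(0,T;H)\cap L^2(0,T;D(A))\subset C([0,T];V)$. The
same holds for $L_b^*$ with time reversed, and \eqref{state} has a unique solution
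in $W$. For $z,\varphi\in W$ with $L_bz,L_b^*\varphi\in L^2(Q)$,
\begin{equation}\label{green}
\int_Q(\varphi L_bz-zL_b^*\varphi)=(z(T),\varphi(T))_H-(z(0),\varphi(0))_H.
\end{equation}

\begin{lemma}\label{compact}
Let $b_n\in B$, and suppose that $b_n\rightharpoonup b$ and
$g_n\rightharpoonup g$ in $L^2(Q)$. Let $L_{b_n}z_n=g_n$ and $L_bz=g$, all with
the same initial value. Then $z_n\to z$ in $L^2(Q)$ and
$z_n(T)\rightharpoonup z(T)$ in $H$. The same holds for $L^*$ with time reversed.
\end{lemma}

\begin{proof}
Integrating the upper bound in \eqref{cond} gives $a\ge|x-x_0|^K/C$, so
$|x-x_0|/a$ is integrable. If $\|\zeta\|_V\le1$ and $x<x_0$, then
$\zeta(x)^2\le\int_0^x1/a$. This bound is integrable over $(0,x_0)$ by Fubini's
theorem, and there is a similar one on $(x_0,1)$. A bounded sequence in $V$ is
bounded in $H^1$ away from $x_0$, so a subsequence converges pointwise off $x_0$.
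By dominated convergence it converges in $H$. Thus $V\subset H$ is compact, and
the Aubin--Lions lemma \cite{Si} shows that $W\subset L^2(Q)$ is compact.

By \eqref{energy}, every subsequence of $(z_n)$ has a further subsequence that
converges weakly in $W$ and strongly in $L^2(Q)$. We can therefore pass to the
limit in $b_nz_n$, and the limit is $z$ by uniqueness.
\end{proof}

\begin{lemma}\label{clarke}
If $y_n\to y$ and $\gamma_n\rightharpoonup\gamma$ in $L^2(Q)$, and
$\gamma_n\in\partial G(y_n)$ a.e., then $\gamma\in\partial G(y)$ a.e.
\end{lemma}

\begin{proof}
We may assume that $y_n\to y$ a.e. The function $G_+$ is bounded and upper
semicontinuous. Fatou's lemma gives
$\int_E\gamma\le\limsup\int_EG_+(y_n)\le\int_EG_+(y)$ for every measurable
$E\subset Q$. Hence $\gamma\le G_+(y)$, and likewise $\gamma\ge G_-(y)$.
\end{proof}

\section{Nash equilibrium}

For $b\in B$, a leader $f$ and $h\in L^2(Q)$, let $Y(b,f,h)$ be the solution of
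\begin{equation}\label{lin}
L_by=f+\sigma^{-2}h,\qquad y(0)=y_0.
\end{equation}
For $\gamma\in B$ and $y\in L^2(Q)$, solve \eqref{adj} and set
\[
\Lambda(\gamma,y)=-\mu_1^{-1}q^1\chi_{\omega_1}-\mu_2^{-1}q^2\chi_{\omega_2}.
\]
The followers \eqref{char} then exert the total force
$\sigma^{-2}\Lambda(\gamma,y)$. Since $G(0)=0$, for any $y\in L^2(Q)$ we can write
$G(y)=by$ with $b\in B$: take $b=G(y)/y$, and $b=0$ where $y=0$. So the stationary
pairs for $f$ are exactly the pairs \eqref{char} that arise from solutions
$(b,\gamma,h)\in B\times B\times L^2(Q)$ of
\begin{equation}\label{system}
by=G(y),\qquad\gamma\in\partial G(y),\qquad h=\Lambda(\gamma,y),
\qquad\text{where }y=Y(b,f,h).
\end{equation}
Put $R_0=\|y_0\|_H+\|y_{1,d}\|+\|y_{2,d}\|$. As $\sigma^{-1}$ is bounded, applying
\eqref{energy} to \eqref{lin} and then to \eqref{adj} gives, for all
$b,\gamma\in B$,
\begin{equation}\label{small}
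\|\Lambda(\gamma,Y(b,f,h))\|\le\varepsilon\,(R_0+\|f\|+\|h\|),\qquad
\varepsilon=C_1\Big(\frac{\alpha_1}{\mu_1}+\frac{\alpha_2}{\mu_2}\Big).
\end{equation}

\begin{proposition}\label{nash}
If $G\in C^1$, a pair is stationary if and only if it is a Nash quasi-equilibrium.
If $G\equiv0$, a pair is stationary if and only if it is a Nash equilibrium, and
when $\varepsilon<1$ each leader has at most one.
\end{proposition}

\begin{proof}
Stationary pairs lie in $U_1\times U_2$ because $\sigma^{-1}$ is bounded. So do
Nash equilibria, because the choice $u_i=0$ has finite cost. Take a pair in
$U_1\times U_2$ with state $y$. Replace $u_i$ by $u_i+\tau v$, where $v\in U_i$
and $\tau\neq0$, and write the new state as $y+\tau z_\tau$. Then
\begin{equation}\label{quot}
L_{\gamma_\tau}z_\tau=v,\qquad z_\tau(0)=0,
\end{equation}
with $\gamma_\tau=\int_0^1G'(y+r\tau z_\tau)\,dr\in B$. By \eqref{energy}, the
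$z_\tau$ are bounded in $L^2(Q)$. As $\tau\to0$, it follows that
$\gamma_\tau\to\gamma:=G'(y)$ in measure, and hence in $L^2(Q)$.
Lemma \ref{compact} gives $z_\tau\to z$, where $L_\gamma z=v$ and $z(0)=0$. By
\eqref{green}, the derivative of $J_i$ in the direction $v$ is
\[
\alpha_i\int_Q(y-y_{i,d})\chi_{O_{i,d}}z+\mu_i\int_Q\sigma^2u_iv
=\int_Q(q^i+\mu_i\sigma^2u_i)\,v.
\]
It vanishes for all $v\in U_i$ if and only if \eqref{char} holds.

If $G\equiv0$, then $J_i$ is convex in $u_i$, so its critical points are its
minimizers. The difference of two stationary pairs is stationary for the data
$f=0$, $y_0=0$, $y_{i,d}=0$. For this difference \eqref{small} reads
$\|h\|\le\varepsilon\|h\|$. Hence $h=0$, then $y=0$, and then $q^1=q^2=0$.
\end{proof}

\section{Carleman estimate and null controllability of the linear equation}

The aim of this section is to steer \eqref{lin} to zero. We first reduce this to
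the inequality
\begin{equation}\label{obs}
\|\varphi(t)\|_H\le Ce^{C/(T-t)}\,\|\varphi\chi_\omega\|,\qquad0\le t<T,
\end{equation}
for all $b\in B$ and all solutions $\varphi\in W$ of $L_b^*\varphi=0$.

\begin{proposition}\label{control}
Suppose that \eqref{obs} holds. Then for all $b\in B$, $y_0\in H$ and
$h\in L^2(Q)$ there is a leader $f$ with
\[
Y(b,f,h)(T)=0,\qquad\|f\|\le C_0(\|y_0\|_H+\|h\|).
\]
\end{proposition}

\begin{proof}
For solutions of $L_b^*\varphi=0$, put
$\ell(\varphi)=(y_0,\varphi(0))_H+\int_Q\sigma^{-2}h\varphi$. By \eqref{obs} and
\eqref{sigma},
\[
|\ell(\varphi)|\le C_0(\|y_0\|_H+\|h\|)\,\|\varphi\chi_\omega\|.
\]
The Hahn--Banach and Riesz theorems give $f\in L^2(\omega\times(0,T))$, with the
stated bound, such that $\int_Qf\varphi=-\ell(\varphi)$ for all these $\varphi$.
By \eqref{green}, $Y(b,f,h)(T)$ is orthogonal to $\varphi(T)$, which is an
arbitrary element of $H$.
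\end{proof}

To prove \eqref{obs}, choose $\xi\in C_c^\infty(\omega)$ with $0\le\xi\le1$ and
$\xi=1$ near $x_0$. For $\lambda\ge1$ define
\[
p(x)=(1-\xi(x))\sgn(x-x_0),\qquad\beta(x)=1+\int_{x_0}^x\frac pa,\qquad
\theta(t)=\frac{\lambda}{t(T-t)}.
\]
The function $p$ is smooth and vanishes near $x_0$. Hence $\beta\ge1$ is $C^2$ and
is constant near $x_0$. Also $pa'\ge0$ by \eqref{cond}. With $C$ independent of
$\lambda$,
\begin{equation}\label{theta}
1\le C\theta/\lambda,\qquad|\theta'|\le C\theta^2/\lambda,\qquad
|\theta''|\le C\theta^3/\lambda^2.
\end{equation}

\begin{proposition}\label{carleman}
Let $x_0\in\omega$ and let Condition A hold. There are $\lambda$ and $C$ such that
\[
\|e^{-\theta\beta}\varphi\|\le C\|\varphi\chi_\omega\|
\]
for all $b\in B$ and all solutions $\varphi\in W$ of $L_b^*\varphi=0$.
\end{proposition}

\begin{proof}
By density and \eqref{energy}, we may assume that $\varphi(T)\in V$. Then
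$w=e^{-\theta\beta}\varphi$ lies in $H^1(0,T;H)\cap L^2(0,T;D(A))$. It tends to
zero in $V$ faster than any power of $1/\theta$ as $t\to0$ and as $t\to T$. Since
$a\beta'=p$, the equation $\varphi_t+A\varphi=(c-b)\varphi$ becomes
\begin{equation}\label{split}
P_1+P_2=(c-b-2\theta p')w,
\end{equation}
where
\[
P_1=Aw+mw,\qquad P_2=w_t+2\theta pw_x-\theta p'w,\qquad
m=\theta^2\frac{p^2}{a}+\theta'\beta.
\]
We compute $\int_QP_1P_2$. First,
$\int_Qw_tAw=-\frac12\big[\|\sqrt a\,w_x\|_H^2\big]_{t=0}^{t=T}=0$. The remaining
integrations by parts in $x$ take place on the support of $p$, where $a$ is
positive and $C^1$ and $w(\cdot,t)$ is $H^2$. They give
\begin{align*}
\int_Q2\theta pw_x\,Aw&=\int_Q\theta\,\frac pa\,\big((aw_x)^2\big)_x
 =\int_0^T\theta\big[paw_x^2\big]_{x=0}^{x=1}+\int_Q\theta(pa'-p'a)w_x^2,\\
-\int_Q\theta p'w\,Aw&=\int_Q\theta p'aw_x^2-\frac12\int_Q\theta(ap'')'w^2,\\
\int_Qmw\,P_2&=-\int_Q\Big(\frac12m_t+\theta pm_x+2\theta p'm\Big)w^2.
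\end{align*}
The two terms containing $p'aw_x^2$ cancel. The other terms containing $w_x^2$ are
nonnegative, because $p(1)=1$, $p(0)=-1$ and $pa'\ge0$. Substituting for $m$, we
obtain $\int_QP_1P_2\ge\int_Q(\theta^3F_0+F_1)w^2$, where
\[
F_0=\frac{p^3a'}{a^2}-\frac{4p^2p'}{a},\qquad
F_1=-2\theta\theta'\Big(\frac{p^2}a+p'\beta\Big)-\frac12\theta''\beta
-\frac12\theta(ap'')'.
\]
The function $F_0$ is bounded. On the compact set $[0,1]\setminus\omega$ it equals
$|a'|/a^2$, which by \eqref{cond} is at least some $\delta>0$. Thus
$F_0\ge\delta-C\chi_\omega$. By \eqref{theta}, $|F_1|\le C\theta^3/\lambda$. By
\eqref{split} and \eqref{theta},
\[
P_1P_2\le\tfrac14(P_1+P_2)^2\le C\theta^2w^2\le C\theta^3w^2/\lambda.
\]
Therefore
\[
\Big(\delta-\frac C\lambda\Big)\int_Q\theta^3w^2\le C\int_Q\chi_\omega\theta^3w^2,
\]
with $\delta$ and $C$ independent of $\lambda$. Fix $\lambda\ge1$ with
$C/\lambda\le\delta/2$. The result follows, since $\theta$ is bounded below and
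$\theta^3e^{-2\theta\beta}$ is bounded above.
\end{proof}

\begin{theorem}\label{observ}
If $x_0\in\omega$ and Condition A holds, then \eqref{obs} holds.
\end{theorem}

\begin{proof}
Gronwall's inequality gives $\|\varphi(t)\|_H\le C\|\varphi(s)\|_H$ for
$t\le s\le T$. Let $I$ be the middle third of $(t,T)$. For $s\in I$ we have
$s(T-s)\ge T(T-t)/9$, so $\theta(s)\beta\le C/(T-t)$. Hence
\[
\frac{T-t}3\,\|\varphi(t)\|_H^2\le C\int_I\|\varphi(s)\|_H^2\,ds
\le Ce^{C/(T-t)}\|e^{-\theta\beta}\varphi\|^2.
\]
Now apply Proposition \ref{carleman} and absorb the factor $3/(T-t)$ into the
exponential.
\end{proof}

\section{Null controllability of the semilinear system}

The argument of this section includes the linear case $G\equiv0$. It uses the
Kakutani--Fan--Glicksberg theorem \cite{Gl}: \emph{let $X$ be a nonempty compact
convex subset of a Hausdorff locally convex space, and let $\Pi$ assign to each
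point of $X$ a nonempty convex subset of $X$. If the graph of $\Pi$ is closed,
then $\zeta\in\Pi(\zeta)$ for some $\zeta\in X$.}

\begin{proof}[Proof of Theorem \ref{main}]
Take $C_0$ from Proposition \ref{control}, which applies by Theorem \ref{observ}.
Choose $\mu_0$ so that the number $\varepsilon$ in \eqref{small} satisfies
\begin{equation}\label{eps}
\varepsilon(2+2C_0)\le1\qquad\text{for }\mu_1,\mu_2\ge\mu_0.
\end{equation}
Part (c) is then Proposition \ref{nash}.

Fix $R\ge R_0$, and let $X$ be the set of all $(b,\gamma,f,h)$ with
\[
b,\gamma\in B,\qquad f\in L^2(\omega\times(0,T)),\quad\|f\|\le2C_0R,\qquad
h\in L^2(Q),\quad\|h\|\le R.
\]
In the weak topology of $L^2(Q)^4$, this convex set is compact and metrizable.
Given a point of $X$, put $y=Y(b,f,h)$, and let $\Pi(b,\gamma,f,h)$ consist of the
$(\tilde b,\tilde\gamma,\tilde f,\tilde h)\in X$ such that
\begin{equation}\label{Pi}
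\tilde by=G(y),\qquad\tilde\gamma\in\partial G(y),\qquad
Y(b,\tilde f,h)(T)=0,\qquad\tilde h=\Lambda(\gamma,y).
\end{equation}

Each condition defines a convex set, and each can be met. Take $\tilde b$ as in
Section 3 and $\tilde\gamma=G_+(y)$. Proposition \ref{control} supplies $\tilde f$
with $\|\tilde f\|\le2C_0R$. By \eqref{small} and \eqref{eps},
$\|\tilde h\|\le\varepsilon(2+2C_0)R\le R$.

The graph of $\Pi$ is closed. Indeed, along a convergent sequence in the graph,
Lemma \ref{compact} shows that the states $y$ converge strongly in $L^2(Q)$. So
the first condition in \eqref{Pi} passes to the limit. The second does so by
Lemma \ref{clarke}, and the last two by Lemma \ref{compact}.

Hence the fixed points of $\Pi$ form a nonempty compact set. They are exactly the
points of $X$ that satisfy \eqref{system} and $y(T)=0$. Since $J$ is weakly lower
semicontinuous, it attains its minimum on this set, at a leader $\bar f$.

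To finish (b), let $f$ be any leader that has a stationary pair with $y(T)=0$, and
let $(b,\gamma,h)$ be a corresponding solution of \eqref{system}. If
$\|f\|>2C_0R$, then $J(f)>J(\bar f)$. Otherwise \eqref{small} and \eqref{eps} give
\[
(1-\varepsilon)\|h\|\le\varepsilon(1+2C_0)R\le(1-\varepsilon)R.
\]
Then $(b,\gamma,f,h)$ lies in $X$ and is a fixed point, so $J(f)\ge J(\bar f)$.

For (a), let a leader $f_0$ be given. Take $R\ge R_0$ with $\|f_0\|\le2C_0R$, and
replace the third condition in \eqref{Pi} by $\tilde f=f_0$. The same argument
gives a fixed point, which solves \eqref{system} with $f=f_0$.
\end{proof}

\appendix
\section{Two examples concerning the hypotheses on $G$}

These examples justify Remark \ref{rem}. In both we take
\[
a=|x-\tfrac12|,\quad\omega=(\tfrac14,\tfrac34),\quad
\omega_1=\omega_2=(\tfrac18,\tfrac14),\quad O_{1,d}=O_{2,d}=(0,1),
\]
with $\alpha_1=\alpha_2=1$ and $\mu_1=\mu_2=\mu$ large. All the printed
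hypotheses of \cite[Theorem 1.1]{GYZ} are satisfied.

\begin{example}[$G(0)=0$ cannot be omitted]\label{ex1}
Let $c=0$ and $G\equiv1$. For any controls, $y_t-(ay_x)_x=1$ for $x<\frac18$, and
$y$ is smooth on $[0,\frac18)\times(0,T]$ by parabolic regularity. The boundary
condition gives $y_t(0,T)=0$. If $y(\cdot,T)=0$, then also $(ay_x)_x(0,T)=0$, which
contradicts the equation.
\end{example}

\begin{example}[The G\^ateaux formulation can fail when $G$ has a corner]
\label{ex2}
Let $E$ be an open disc of radius $r_0$ whose closure lies in
$(\frac14,\frac12)\times(0,T)$. Put $\psi=\exp(-1/(r_0^2-r^2))$ in $E$, where $r$
is the distance to the centre, and $\psi=0$ elsewhere. The function
$Z=-\psi_t-A\psi$ is analytic in $E$, with $\int_QZ\psi=\int_Qa\psi_x^2>0$ and
$\int_QZ=0$. So $Z\ne0$ a.e.\ in $E$, and $Z<0$ on a set of positive measure. Take
\[
G(s)=\min(|s|,1),\qquad c=\sgn Z,\qquad y_0=0,\qquad y_{1,d}=Z,\qquad y_{2,d}=-Z.
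\]
Equation \eqref{quot} remains valid if $\gamma_\tau\in B$ is the difference
quotient of $G$ between $y$ and $y+\tau z_\tau$, with $\gamma_\tau=c$ where
$z_\tau=0$. Since $\psi v=0$, it gives
\begin{equation}\label{test}
\int_QZz_\tau=\int_E\psi\,(\gamma_\tau-c)\,z_\tau.
\end{equation}

For small $\eta>0$, the controls $f=\eta(Z_t-AZ)$ and $u_1=u_2=0$ produce the
state $y=\eta Z$, which vanishes at time $T$. As $Z\neq0$ a.e.\ in $E$, we have
$\gamma_\tau\to c$ in measure on $E$, so \eqref{test} tends to zero. Each
$y-y_{i,d}$ is a multiple of $Z$, so $(0,0)$ is a Nash quasi-equilibrium for $f$.
The constrained infimum of $J$ is therefore zero.

This infimum is not attained, because $f=0$ has no Nash quasi-equilibrium. Suppose
that $(u_1,u_2)$ were one. Adding the derivatives of $J_1$ and $J_2$ in the
direction $v=u_1+u_2$ gives
\[
\mu\|\sigma v\|^2=-2\lim_{\tau\to0}\int_Qyz_\tau\le C\|v\|^2.
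\]
For large $\mu$ this forces $u_1+u_2=0$, and so $y=0$. Now use the bounded
direction $v=\sigma^{-1}\chi_{\omega_1}$. The maximum principle gives
$0\le z_\tau\le C$. For small $\tau$ of sign $\pm$, it follows that $z_\tau$ is
the solution $z_\pm$ of $L_{\pm1}z_\pm=v$, $z_\pm(0)=0$. By the strong maximum
principle in $\{x<\frac12\}$, we have $z_+>0$ in $E$. Thus \eqref{test} equals
$\int_E\psi(\pm1-c)z_\pm$, which is positive for the sign $+$ and nonpositive for
the sign $-$. The two one-sided derivatives of $J_1$ differ, a contradiction.
\end{example}

\end{document}
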